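# Beyond the Local Pooling Factor: Worst-Case Efficiency of Greedy Link Scheduling and Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy scheduler GECS of Sridharan and Koksal for single-hop wireless networks with static channels, binary interference and average power constraints. GECS is known to stabilize a fraction $\sigma^*$ of the stability region, where $\sigma^*$ is the Local Pooling Factor (LPF). We determine its worst-case efficiency ratio over arrivals that are i.i.d. in time, when the virtual power queues drain at a constant rate. The ratio equals an energy-aware pooling factor $\gamma^*\ge\sigma^*$, and $\gamma^*/\sigma^*$ can be arbitrarily large. If the arrival vector is not confined to a hyperplane, the guarantee rises to a second factor $\gamma^\sharp\ge\gamma^*$, which is exact for generic rate tables. For independent Poisson arrivals, the ratio strictly exceeds $\gamma^\sharp$ whenever $\gamma^\sharp<1$, by a margin that depends on the network and is not explicit.

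## I. Introduction

A wireless link with an energy budget has two scarce resources, airtime and power. The throughput-optimal rule for allocating them [2] solves a maximum weight independent set problem in every slot. Sridharan and Koksal [1] proposed a greedy alternative, GECS, and showed that its efficiency ratio is at least the LPF $\sigma^*$ of the network.

The LPF measures lost airtime, which need not be lost throughput. Consider six links in a ring, each sending one packet per slot at unit power, with an average power budget of $1/3$. A poor greedy pattern gives each link a third of the slots where a half was possible, so $\sigma^*=2/3$. However, no link can afford more than a third of the slots. Moreover, the poor pattern persists only if the queues stay aligned, and random arrivals disturb the alignment. In this paper we account for both effects without changing the scheduler. For the model of Section II, we prove the following.

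1. Over all i.i.d. inputs, GECS achieves a ratio $\gamma^*\ge\sigma^*$. This ratio is exact when the virtual queues drain at a constant rate (Theorem 1).
2. Over inputs not confined to a hyperplane, GECS achieves a ratio $\gamma^\sharp\ge\gamma^*$. This ratio is exact if, in addition to constant draining, the rate tables are generic (Theorem 2).
3. Under independent Poisson arrivals, the ratio is either 1 or strictly larger than $\gamma^\sharp$ (Theorem 3). Thus the bound of [1] is never tight for Poisson traffic when $\sigma^*<1$.

The closest earlier work concerns Longest Queue First (LQF) scheduling without power constraints. Dimakis and Walrand [3] introduced local pooling. They also showed that under independent random arrivals a rank condition can take its place, which makes LQF optimal on the six-cycle. Joo, Lin and Shroff [4] proved that the worst-case ratio of LQF is $\sigma^*$, using arrivals that follow a prescribed sequence of maximal schedules. Li, Boyaci and Xia obtained link-wise factors [5], and then the nonlinear regions $\Omega$, $\Delta_C$ and $\Delta_R$, together with a more general rank condition [6]. The graphs with $\sigma^*=1$ under node-exclusive interference are identified in [7], and fading is treated in [8]. Policies that remember past schedules can be throughput optimal at low complexity [9]. Our subject is the greedy rule itself.

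Our region $\mathcal R^*$ is the power-constrained analogue of $\Omega$. Our use of noise in Theorem 2 builds on [3], [6], and our unstable input adapts the idea of [4]. To our knowledge, the converse in Theorem 2 and the strict gain on every graph in Theorem 3 are new even for LQF (Corollary 2).

Sections II and III describe the model and the scheduler. Section IV states the results, and Section V evaluates them on examples. The proofs are in the appendices.

## II. System Model

The network has a finite set $\mathcal E$ of single-hop links and a symmetric interference relation. A *schedule* is a set of pairwise non-interfering links, identified with its 0–1 vector. For nonempty $L\subseteq\mathcal E$, let $\mathcal M_L$ be the set of maximal schedules of $L$, and let $\mathcal C_L$ be its convex hull. The restriction to $L$ of any point of $\mathcal C_{\mathcal E}$ is dominated by a point of $\mathcal C_L$. Conversely, every point of $\mathcal C_L$ is such a restriction.

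Link $l$ has a budget $P_l^{av}>0$ and a finite *rate table*. The table consists of power levels $0=P_l^0<P_l^1<\dots<P_l^{max}$ and rates $0=c_l^0<c_l^1<\dots<c_l^{max}$, taken from a convex rate–power curve. Let $g_l$ be the piecewise linear interpolation of rate against power, extended as a constant beyond $P_l^{max}$. It is concave. The largest throughput that link $l$ can obtain within its budget from a fraction $x$ of the slots is

$$\phi_l(x)=x\,g_l(P_l^{av}/x),\qquad \phi_l(0)=0 .$$

This function is continuous, concave, nondecreasing, and positive for $x>0$. The power-constrained stability region of [1] is therefore

$$\Lambda=\Lambda_{P^{av}}=\{\lambda\ge0:\ \exists\,\mu\in\mathcal C_{\mathcal E}\text{ with }\lambda_l<\phi_l(\mu_l)\ \forall l\}.$$

Put $H_l(a,b)=\max_j(ac_l^j-bP_l^j)\ge0$. For $a,b,y\ge0$ we have $ag_l(y)-by\le H_l(a,b)$. Hence

$$a\,\phi_l(x)\le bP_l^{av}+xH_l(a,b). \tag{1}$$

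If link $l$ uses power $P_l(t)$ and rate $c_l(t)$ in slot $t$, its data queue and its virtual power queue [2] evolve as

$$Q_l(t+1)=[Q_l(t)-c_l(t)]^++A_l(t),\qquad U_l(t+1)=[U_l(t)-B_l(t)]^++P_l(t).$$

The arrival vectors $A(t)\in\mathbb R_+^{\mathcal E}$ are i.i.d. in time with finite mean $\lambda$. Their coordinates may be dependent. We call their law the *input*. The virtual departures $B_l(t)\ge0$ have a fixed law with mean $P_l^{av}$. They are i.i.d. in time, independent across links, and independent of the arrivals. *Constant draining* is the usual choice $B_l(t)=P_l^{av}$.

Let $\rho_l=(Q_l^2+U_l^2)^{1/2}$ and $V=\max_l\rho_l$. We call the network *stable* if both of the following hold:

- Some bounded set of states is reached in finite mean time from every state, and the mean return time is bounded on that set.
- $V(t)/t\to0$ almost surely from every state.

The second property implies the power constraints, because $\sum_{r<t}P_l(r)\le U_l(t)+\sum_{r<t}B_l(r)$.

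The *efficiency ratio* over a class of inputs is the supremum of those $\gamma\le1$ for which every input in the class with mean in $\gamma\Lambda$ is stabilized.

## III. Greedy Energy Constrained Scheduler (GECS)

In every slot, GECS [1] repeats the following steps until no links remain.

1. Select a remaining link $l$ with the largest $\rho_l$.
2. Give it a level $j$ that maximizes $Q_lc_l^j-U_lP_l^j$.
3. Remove $l$ and the links that interfere with it.

Ties are broken by any fixed rule that uses the current state and fresh randomness. In the worked example of [1], a link that chooses zero power does not remove its neighbors. Our results hold under either convention.

Write $s_l=1$ if $l$ is selected and blocks its neighbors, and $s_l=0$ otherwise. Then $s$ is a schedule, and

$$Q_l\,c_l(t)-U_l\,P_l(t)=s_lH_l(Q_l,U_l). \tag{2}$$

The greedy order gives one further property.

**(G)** If $s_l=0$ and $H_l(Q_l,U_l)>0$, then some neighbor $i$ of $l$ has $s_i=1$ and $\rho_i\ge\rho_l$.

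When the queues are large, the direction $(a,b)=(Q_l,U_l)/\rho_l$ changes slowly. A slot of airtime then lowers $\rho_l$ by about $H_l(a,b)$, so GECS acts locally like LQF with unequal service sizes. Inequality (1) converts airtime into throughput for every direction at once.

## IV. Performance Characterization

The LPF $\sigma^*$ is the least $\sigma$ such that $\nu\le\sigma\mu$ for some $L$ and some $\mu,\nu\in\mathcal C_L$ [4], [5]. We compare throughputs instead of airtimes.

**Definition 1.** The *energy-aware pooling factor* is

$$\gamma^*=\min\{\gamma\ge0:\ \exists L,\ \exists\,\mu,\nu\in\mathcal C_L\text{ with }\phi_l(\nu_l)\le\gamma\phi_l(\mu_l)\ \forall l\in L\}.$$

The region $\mathcal R^*$ consists of those $\lambda\ge0$ such that, for every $L$ and every $\nu\in\mathcal C_L$, some $l\in L$ has $\lambda_l<\phi_l(\nu_l)$.

A set $L$ is *thick* if $\mathcal C_L$ has affine dimension at least $|L|-1$. We define $\gamma^\sharp$ and $\mathcal R^\sharp$ in the same way, using thick sets only.

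The minima exist by compactness. Singletons are thick, and $0<\gamma^*\le\gamma^\sharp\le1$.

**Theorem 1.** *GECS stabilizes every input with mean in $\mathcal R^*$. Moreover,*

$$\gamma^*\ge\sigma^*\qquad\text{and}\qquad \mathcal R^*\supseteq\gamma^*\Lambda_{P^{av}}\ \cup\ \sigma^*\Lambda_{P^{av}/\sigma^*}.$$

*Under constant draining, the efficiency ratio over all inputs equals $\gamma^*$.*

In particular, GECS delivers the fraction $\sigma^*$ even when compared with an optimal policy that has $1/\sigma^*$ times the power budget.

We next restrict the inputs. Let $\mathcal E_+=\{l:\lambda_l>0\}$ and

$$\beta_l=\max_{j\ge1}\ c_l^j\max\{1,P_l^{av}/P_l^j\}.$$

**Definition 2.** An input is *nondegenerate* if no nontrivial linear combination of $(A_l)_{l\in\mathcal E_+}$ is almost surely constant. It is *bursty* if, for every schedule $m\subseteq\mathcal E_+$ including the empty one,

$$\Pr\{A_l\ge\beta_l\text{ for }l\in m,\ \ A_l=0\text{ for }l\notin m\}>0 .$$

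Independent nonconstant arrivals are nondegenerate, and so is every bursty input. Independent Poisson arrivals are bursty. Independent Bernoulli arrivals with means below 1 are bursty on unit-rate on–off links with $P_l^{av}\le P_l^{max}$.

For each link, consider the lines that carry the linear pieces of the graph of $g_l$, and take their nonzero distances from the origin. We call the rate tables *generic* if, whenever one such distance $h_l$ is chosen for each link, the numbers $1/h_l$ are linearly independent over $\mathbb Q$. Scaling the powers and rates of each link by its own factor makes the tables generic for almost every choice of factors.

**Theorem 2.** *GECS stabilizes every nondegenerate input with mean in $\mathcal R^\sharp$, and $\mathcal R^\sharp\supseteq\gamma^\sharp\Lambda$. Under constant draining and with generic tables, the efficiency ratio over nondegenerate inputs equals $\gamma^\sharp$.*

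**Theorem 3.** *Let $\{\pi_\lambda\}_{\lambda\in\Lambda}$ be a weakly continuous family of bursty inputs, where $\pi_\lambda$ has mean $\lambda$. Independent Poisson arrivals form one such family. If $\gamma^\sharp<1$, there is an $\eta>0$ such that GECS stabilizes $\pi_\lambda$ for every $\lambda\in(\gamma^\sharp+\eta)\Lambda$.*

The margin $\eta$ depends on the network and on the family. We obtain it by compactness and give no numerical estimate.

Say that $L$ *pools* if there are no $\mu,\nu\in\mathcal C_L$ and $\sigma<1$ with $\nu\le\sigma\mu$.

**Corollary 1.** *Assume constant draining. On a given interference graph, GECS has efficiency ratio 1 over nondegenerate inputs for all rate tables and budgets if and only if every thick set pools.*

**Corollary 2.** *Consider LQF with unit rates and no power constraints. Let $\sigma^\sharp$ be the LPF computed over only those $L$ for which the all-ones vector and the differences $m-m'$, with $m,m'\in\mathcal M_L$, span $\mathbb R^L$. The efficiency ratio over nondegenerate inputs equals $\sigma^\sharp$. If $\sigma^\sharp<1$, the ratios for independent Bernoulli arrivals and for independent Poisson arrivals are strictly larger than $\sigma^\sharp$.*

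## V. Examples

**Example 1 (an unbounded gain).** Take links $u_1,\dots,u_N,v_1,\dots,v_N$ with $N\ge3$, where $u_i$ interferes with $v_j$ exactly when $i\ne j$. Here $\sigma^*=2/N$ [6]. The case $N=3$ is the six-cycle.

Let all links be on–off, with unit rate, unit power and budget $p\le1/2$. Then $\phi_l(x)=\min\{x,p\}$. Every maximal schedule of $L$ meets every closed neighborhood in $L$, and these neighborhoods have at most $N$ links. So every $\nu\in\mathcal C_L$ has a coordinate of at least $1/N$. The constant vectors $1/N$ and $1/2$ both belong to $\mathcal C_{\mathcal E}$. Hence

$$\gamma^*=\min\{1,\,1/(Np)\}.$$

For $p\le1/N$, GECS is throughput optimal for all inputs, although $\sigma^*=2/N$.

Next, we show that $\gamma^\sharp=1$ for all tables and budgets. Suppose $L$ contains exactly $k$ pairs $\{u_i,v_i\}$. Its maximal schedules are among these pairs and its two sides, so $\dim\mathcal C_L\le k+1$. Thickness forces $2k\le|L|\le k+2$, and thus $|L|\le4$. Such an $L$ is a four-cycle or has a link with at most one neighbor. In either case, it contains a set on which all maximal schedules have the same positive number of active links. So $L$ pools, and $\gamma^\sharp=1$ by (8) in Appendix C.

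**Example 2 (the six-cycle with several power levels).** Take the levels $\{0,1,3,7,15\}$ and the budget $2.75$ used in [1], with rates $\log_2(1+P)$. Then $\phi(1/3)=101/96$ and $\phi(1/2)=21/16$. Hence $\gamma^*\le\gamma_0:=101/126\approx0.80$.

To prove equality, extend $\phi$ to $[0,2.75]$ by the same formula. It has slopes $4,\frac{17}8,\frac54,\frac12$, with breaks at $\frac{11}{60},\frac{11}{28},\frac{11}{12}$. Define $\chi$ on $[0,1]$ by $\gamma_0\phi(\chi(x))=\phi(x)$. Then $\chi(\frac13)=\frac12$ and $\chi(\frac{11}{60})<\frac{11}{28}$. Comparing slopes gives $\gamma_0\chi'\ge1$ on $[0,1]$ and $\gamma_0\chi'\le2$ on $[0,\frac13]$, wherever $\chi'$ exists. Therefore

$$\chi(x)+\chi\big(\tfrac{1-x}2\big)\ge1\qquad\text{for }x\in[\tfrac13,1].$$

The largest coordinate $x$ of any $\nu\in\mathcal C_L$ is at least $1/3$. If $x<1$, a neighboring coordinate is at least $(1-x)/2$. A factor below $\gamma_0$ in Definition 1 would thus force $\mu$ to exceed 1 on one link, or in total on two interfering links. This is impossible.

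The guarantee $2/3$ of [1] therefore becomes $101/126$ for all inputs. By Example 1, it becomes 1 for nondegenerate inputs.

**Example 3 (LQF on the eight-cycle).** The maximal schedules have size 3 or 4, and all proper subsets are unions of paths, which pool. The eight schedules $\{i,i+3,i+6\}$ are linearly independent, because $1+\omega^3+\omega^6\ne0$ for every eighth root of unity $\omega$. So $\mathcal C_{\mathcal E}$ has full dimension, and $\sigma^*=\sigma^\sharp=3/4$.

The constant vectors with entries in $(3/8,1/2)$ are interior to $\mathcal C_{\mathcal E}$. The region $\Delta_C$ of [6] is disjoint from $\mathcal C_{\mathcal E}$, and $\Delta_R$ has the same closure as $\Delta_C$. These regions therefore certify no ratio above $3/4$. Corollary 2 shows that the ratio under independent Bernoulli or Poisson arrivals is larger.

## VI. Conclusion

Under constant draining, the worst-case efficiency ratio of GECS is $\gamma^*$. For nondegenerate inputs and generic tables it is $\gamma^\sharp$. Poisson traffic does strictly better than $\gamma^\sharp$ whenever there is room to do so. Our unstable inputs are correlated across links and act from a suitably chosen initial state. The exact ratio for independent arrivals, and a useful estimate of the margin in Theorem 3, remain open.

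## Appendix A: A Consequence of Instability

Fluid limits discard the fluctuations that Theorems 2 and 3 rely on. We instead take a stationary limit of the unscaled differences between the link weights. This is in the spirit of the induced chains of [10], and it uses the square root of the Lyapunov function of [1].

**Proposition 1.** *Let inputs $\pi_k$ converge weakly to $\pi$, and let their means converge to the mean $\lambda$ of $\pi$. Assume that $\lambda_l<\phi_l(1)$ for all $l$, and that GECS stabilizes no $\pi_k$. Then there are a nonempty set $L$ and a point $\nu=\sum_{m\in\mathcal M_L}p_m m\in\mathcal C_L$ such that*

$$0<\phi_l(\nu_l)\le\lambda_l\qquad(l\in L).$$

*If $\pi$ is nondegenerate, $L$ can be taken thick. If $\pi$ is bursty, then in addition all $p_m$ can be taken positive.*

*Proof.* Let $\Xi(t)=\sum_l\big(A_l(t)+B_l(t)+c_l^{max}+P_l^{max}\big)$. In slot $t$, each of $(Q_l,U_l)$, $\rho_l$ and $V$ moves by at most $\Xi(t)$.

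**Step 1: a drift criterion.** Suppose that, for some $T$ and $R$,

$$E[V(T)-V(0)]\le-1\quad\text{from every state with }V(0)\ge R. \tag{3}$$

We show that the network is then stable. Foster's criterion, applied every $T$ slots, gives the required bounds on hitting and return times.

The increments $V((j+1)T)-V(jT)$ are dominated by i.i.d. integrable variables $\Xi_j'$, each independent of the past. Let $N_n$ be the sum of the first $n$ increments minus their conditional means. Split each increment according to whether $\Xi_j'\le K$. Apply the strong law for bounded martingale differences to the first part and the ordinary strong law to the bound on the second. Letting $K\to\infty$ gives $N_n/n\to0$ almost surely.

Considering the last $j<n$ with $V(jT)<R$, if there is one, gives

$$V(nT)\le\max\{R,V(0)\}+E\Xi_0'+2\max_{j\le n}|N_j|=o(n).$$

Since also $\Xi_n'=o(n)$, we have $V(t)/t\to0$.

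**Step 2: the one-slot change.** Suppose $\rho_l(t)>0$, and put $(a,b)=(Q_l,U_l)/\rho_l$. The queue increments are

$$\Delta Q_l=A_l-c_l+[c_l-Q_l]^+,\qquad \Delta U_l=P_l-B_l+[B_l-U_l]^+.$$

We have $a[c_l-Q_l]^+\le c_l^2/\rho_l$ and $b[B_l-U_l]^+\le B_l^2/\rho_l$. For plane vectors $x\ne0$ and $z$,

$$0\le|x+z|-|x|-\frac{x\cdot z}{|x|}\le\frac{|z|^2}{2|x|}.$$

Together with (2), these bounds give

$$\Big|\rho_l(t+1)-\rho_l(t)-\big(aA_l-bB_l-s_lH_l(a,b)\big)\Big|\le\frac{2\,\Xi(t)^2}{\rho_l(t)}. \tag{4}$$

**Step 3: a stationary limit.** Under $\pi_k$, criterion (3) fails for $T=k$ and $R=k^2$. Start the network from a state with $V(0)\ge k^2$ and $E[V(k)-V(0)]>-1$. Put

$$Z_l(t)=\rho_l(t)-V(t),\qquad D(t)=V(t+1)-V(t).$$

We regard $Z_l$ as a point of the compact space $[-\infty,0]$. Let $W(t)$ collect the following quantities at time $t$:

- $Z$, $s$, $A$, $B$, $D$ and $1/(1+V)$;
- the directions $(a_l,b_l)=(Q_l,U_l)/\rho_l$, taken to be $(1,0)$ if $\rho_l=0$.

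Set $W(t)=W(0)$ for $t<0$. Shift $W$ by an independent time $t_k$ that is uniform on $\{0,\dots,k-1\}$.

The arrivals are nonnegative and converge in law and in mean, so they are uniformly integrable. Hence so are $\Xi$ and $D$. The shifted processes are thus tight in the product topology, and a subsequence converges to a process $(W(t))_{t\in\mathbb Z}$. The limit has the following properties.

- It is stationary, since one further shift changes the $k$th law by at most $1/k$ in total variation.
- $E\,D(0)=\lim_k E[V(k)-V(0)]/k\ge0$.
- $A(t)$ has law $\pi$ and is independent of $B(t)$, and the pair $(A(t),B(t))$ is independent of $\mathcal F_t=\sigma\big(Z(t);\,W(r),\,r<t\big)$. This holds on every finite window before the limit, up to the event $t_k+t<0$, whose probability vanishes. Weak limits preserve product laws.
- $1/(1+V)=0$, since $V$ starts at $k^2$ or more and moves by $O(k)$ in expectation.

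By Skorokhod's representation, we may pass the pathwise relations to the limit. We have $\max_lZ_l(t)=0$, and each $Z_l$ moves by at most $2\Xi(t)$ in a slot. So the set $S=\{l:Z_l(t)>-\infty\}$ is nonempty and does not depend on $t$.

For $l\in S$, the weights $\rho_l$ tend to infinity along the subsequence. Hence the limiting direction $(a_l,b_l)$ does not depend on $t$. With $h_l=H_l(a_l,b_l)$, inequality (4) becomes

$$Z_l(t+1)-Z_l(t)+D(t)=a_lA_l(t)-b_lB_l(t)-h_ls_l(t)\qquad(l\in S). \tag{5}$$

By continuity of $H_l$, property (G) becomes the following.

**(G′)** If $l\in S$, $h_l>0$ and $s_l(t)=0$, then some neighbor $i\in S$ of $l$ has $s_i(t)=1$ and $Z_i(t)\ge Z_l(t)$.

**Step 4: the set $L$.** Let $d$ and $\nu_l$ be the limits of the averages of $D(t)$ and $s_l(t)$ over $-n\le t<0$. By Birkhoff's theorem, these limits exist almost surely and equal the conditional expectations of $D(0)$ and $s_l(0)$ given the invariant $\sigma$-field. They are $\mathcal F_0$-measurable, as are $S$ and the directions on $S$. Since $Ed\ge0$, the event $\{d\ge0\}$ has positive probability.

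On $\{l\in S\}$, stationarity gives $Z_l(-n)/n\to0$ in probability. Averaging (5) therefore yields

$$d=a_l\lambda_l-b_lP_l^{av}-h_l\nu_l\qquad(l\in S). \tag{6}$$

We now work on $\{d\ge0\}$ and take $l\in S$. If $a_l=0$, then (6) gives $d<0$. If $a_l>0$ and $h_l=0$, then (1) gives $d<a_l\phi_l(1)-b_lP_l^{av}\le0$. So $a_l>0$ and $h_l>0$. Now (1) and (6) give $\phi_l(\nu_l)\le\lambda_l$.

By (G′), $s(t)|_S$ is a maximal schedule of $S$. Let $L=\{l\in S:\nu_l>0\}$. Almost surely, a link with $\nu_l=0$ has $s_l(t)=0$ for all $t$. Thus $L$ is nonempty and $s(t)|_L\in\mathcal M_L$. It follows that $\nu|_L=\sum_m p_m m$, where $p_m$ is the backward frequency of the event $s(t)|_L=m$.

This proves the first assertion, and it shows that $L\subseteq\mathcal E_+$. From now on, we fix a value of $L$ such that the event $\Gamma$, on which $d\ge0$ and this value occurs, has positive probability. The event $\Gamma$ is invariant and belongs to $\mathcal F_0$.

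**Step 5: nondegenerate inputs.** Suppose $L$ is not thick. Then the vectors $v\in\mathbb R^L$ for which $v\cdot m$ is constant on $\mathcal M_L$ form a space of dimension at least two. On $\Gamma$, we can therefore choose a unit vector $w$, as a measurable function of $(h_l)_{l\in L}$, such that

$$\sum_{l\in L}w_l=0,\qquad \sum_{l\in L}w_lh_lm_l=\kappa\quad\text{for all }m\in\mathcal M_L. \tag{7}$$

Here $\kappa$ does not depend on $m$. Multiplying (5) by $w_l$ and summing removes both $D$ and the dependence on the schedule:

$$w\cdot Z(n)=w\cdot Z(0)+\sum_{t=0}^{n-1}\Big(\sum_{l\in L}w_l\big(a_lA_l(t)-b_lB_l(t)\big)-\kappa\Big).$$

Given $\mathcal F_0$, this is a random walk with i.i.d. steps. The steps are nonconstant, because $a_l>0$, the input is nondegenerate on $L\subseteq\mathcal E_+$, and $B$ is independent of $A$.

For a sum $\Sigma_n$ of $n$ i.i.d. nonconstant real variables, $\sup_x\Pr\{|\Sigma_n-x|\le K\}\to0$ for each $K$ [11, Ch. III]. By dominated convergence,

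$$\Pr\big(\Gamma\cap\{|w\cdot Z(n)|\le K\}\big)\to0\quad\text{for every }K.$$

However, $|w\cdot Z(n)|\le\sum_{l\in S}|Z_l(n)|$. The right side is finite, and its law does not depend on $n$. This contradicts $\Pr(\Gamma)>0$, so $L$ is thick.

**Step 6: bursty inputs.** Fix $m\in\mathcal M_L$, and suppose that $\Gamma'=\Gamma\cap\{p_m=0\}$ has positive probability. This event is invariant and belongs to $\mathcal F_0$. By Birkhoff's theorem, almost surely on $\Gamma'$ the schedule $s(t)|_L$ never equals $m$.

Choose $n$ so that, with positive probability, $\Gamma'$ occurs and

$$n>\sum_{l\in m}\big(1+|Z_l(0)|/h_l\big).$$

Now require, in each of the slots $0,\dots,n-1$, that $A_l\ge\beta_l$ and $B_l\le P_l^{av}$ for $l\in m$, and that $A_l=0$ for $l\notin m$. This requirement has positive probability and is independent of $\mathcal F_0$. We work on the intersection of these events.

Write $h_l=a_lc_l^j-b_lP_l^j$, where $j\ge1$ because $h_l>0$. With $\alpha=\max\{1,P_l^{av}/P_l^j\}$, we have

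$$a_l\beta_l-b_lP_l^{av}\ge\alpha h_l\ge h_l .$$

Let $Y_l(t)=Z_l(t)+\sum_{r=0}^{t-1}D(r)$. By (5), for $i\in L\setminus m$ the sequence $Y_i$ is nonincreasing, so $Y_i\le0$. For $l\in m$, the sequence $Y_l$ is nondecreasing, and it rises by at least $h_l$ in every slot with $s_l=0$.

In such a slot, (G′) provides an active neighbor $i$ with $Y_i\ge Y_l$. This neighbor lies in $L\setminus m$, so $Y_l\le0$. Hence link $l$ is inactive in at most $1+|Z_l(0)|/h_l$ of the $n$ slots.

By the choice of $n$, all links of $m$ are active together in some slot. Since $m$ is maximal, $s(t)|_L=m$ in that slot, which is a contradiction. Thus all $p_m$ are positive almost surely on $\Gamma$. ∎

## Appendix B: An Unstable Input

The input below steers the greedy order, as in [4]. The additional difficulty is that the virtual queues also affect the order. We choose the arrivals so that the power control itself keeps these queues aligned.

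**Proposition 2.** *Assume constant draining. Let $\lambda\in\Lambda$ and $\nu\in\mathcal C_L$ satisfy $\phi_l(\nu_l)<\lambda_l$ for all $l\in L$. Then there is a bounded input with mean at most $\lambda$ for which, from some initial state and with positive probability, the data queues in $L$ grow linearly. If $L$ is thick and the tables are generic, this input is nondegenerate.*

*Proof.* **The input.** Since $\lambda_l<\phi_l(1)$, we have $\nu_l<1$. Hence every $l\in L$ belongs to some, but not all, schedules in $\mathcal M_L$. After a small perturbation, we may assume that $\nu=\sum_m p_m m$ with all $p_m>0$, and that $y_l=P_l^{av}/\nu_l$ is not a power level of link $l$.

Let $(a_l,b_l)$ be the unit vector proportional to $(1,g_l'(y_l))$, and let $h_l=H_l(a_l,b_l)$. By concavity, $h_l=a_lg_l(y_l)-b_ly_l$. This is the distance from the origin to the line carrying the piece of $g_l$ at $y_l$. Also,

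$$a_l\phi_l(\nu_l)=b_lP_l^{av}+\nu_lh_l .$$

We have $h_l>0$, since otherwise (1) would give $\phi_l(1)\le\phi_l(\nu_l)$.

Let $m(0),m(1),\dots$ be i.i.d. with law $p$. Independently, let $\zeta(0),\zeta(1),\dots$ be i.i.d. and uniform on $\{\epsilon,2\epsilon\}$, where $0<\epsilon\le1$. Give no traffic to the links outside $L$, and put

$$A_l(t)=\frac{h_lm_l(t+1)+b_lP_l^{av}+\zeta(t)}{a_l}\qquad(l\in L).$$

These vectors are i.i.d. Their means are $\phi_l(\nu_l)+3\epsilon/(2a_l)$, which are below $\lambda_l$ for small $\epsilon$.

A combination $\sum_l w_la_lA_l$ is constant exactly when (7) holds for some $\kappa$. Suppose that $L$ is thick and that $w\ne0$ satisfies (7). Then $\dim\mathcal C_L=|L|-1$, and $(w_lh_l)$ is a multiple of a nonzero integer normal $(n_l)$ of $\mathcal C_L$. This gives $\sum_l n_l/h_l=0$, which genericity excludes. So the input is nondegenerate in that case.

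**The trajectory.** For a large constant $K$, define

$$G(t)=K+\sum_{r<t}\zeta(r)\ge\epsilon(K+t),\qquad X_l(t)=U_l(t)-b_lG(t).$$

Start from $U_l(0)=b_lK$ and $Q_l(0)=a_lK+h_lm_l(0)/a_l$ for $l\in L$, with all other queues empty. A link outside $L$ chooses positive power only when $U_l=0$. Its weight thus never exceeds $P_l^{max}$.

Let $\tau$ be the first $t$ at which $\max_{l\in L}|X_l(t)|>(K+t)^{1/3}$. We claim that, for large $K$ and all $t<\tau$,

$$a_lQ_l(t)+b_lU_l(t)=G(t)+h_lm_l(t)\qquad(l\in L),$$

and that the links of $L$ that transmit in slot $t$ are exactly those of $m(t)$.

The identity holds at $t=0$. Suppose it holds at some $t<\tau$. Then

$$Q_l=a_lG+\frac{h_lm_l-b_lX_l}{a_l},\qquad a_lU_l-b_lQ_l=\frac{X_l-b_lh_lm_l}{a_l}.$$

Consequently,

$$0\le\rho_l-G-h_lm_l\le C(K+t)^{-1/3},$$

where $C$ is independent of $K$ and $t$. For large $K$ this error is less than $\min_l h_l$, so GECS scans the links of $m(t)$ first.

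The direction of $(Q_l,U_l)$ is within $O(K^{-2/3})$ of $(a_l,b_l)$. Each of these links therefore chooses a level with $a_lc_l^j-b_lP_l^j=h_l$, and this level is positive. Together these links block the rest of $L$.

Moreover, $Q_l\ge c_l^{max}$, and $U_l\ge P_l^{av}$ when $b_l>0$. So $a_lQ_l+b_lU_l$ changes by

$$a_lA_l(t)-b_lP_l^{av}-h_lm_l(t)=\zeta(t)+h_lm_l(t+1)-h_lm_l(t).$$

This gives the identity at $t+1$ and proves the claim.

**The deviations stay small.** Let $\mathcal F_t$ now be generated by $m(r)$, $\zeta(r)$ and the tie-breaking variables for $r<t$. Then $X_l(t)$ and $\{\tau>t\}$ are $\mathcal F_t$-measurable, while $m(t)$ and $\zeta(t)$ are independent of $\mathcal F_t$. We compute the drift of $X_l$ on $\{\tau>t\}$.

If $b_l=0$, then $y_l>P_l^{max}$ and $X_l=U_l\ge0$. For $X_l>P_l^{av}$, the mean increment is $\nu_lP_l^{max}-P_l^{av}<0$.

If $b_l>0$, let $P^-<y_l<P^+$ be the smallest and largest levels that attain $h_l$. On the levels that attain $h_l$,

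$$Q_lc_l^j-U_lP_l^j=(a_lQ_l+b_lU_l)h_l-(a_lU_l-b_lQ_l)(b_lc_l^j+a_lP_l^j).$$

So a scheduled link uses $P^-$ when $X_l>b_lh_l$, and $P^+$ when $X_l<0$. The corresponding mean increments of $X_l$ are

$$\nu_lP^--P_l^{av}-\tfrac32b_l\epsilon<0\qquad\text{and}\qquad\nu_lP^+-P_l^{av}-\tfrac32b_l\epsilon>0,$$

provided $\epsilon$ was chosen small enough.

In both cases, $X_l$ has bounded increments and drifts toward zero outside a fixed interval. We use the usual exponential estimate [12]. A second-order expansion gives constants $\theta>0$, $\alpha<1$ and $C'$, independent of $K$, such that

$$E\big[e^{\theta|X_l(t+1)|}\mid\mathcal F_t\big]\le\alpha e^{\theta|X_l(t)|}+C'\quad\text{on }\{\tau>t\}.$$

Since $X_l(0)=0$, induction gives $E[e^{\theta|X_l(t)|};\,\tau\ge t]\le C''$ for all $t$, with $C''$ independent of $K$. Hence

$$\Pr\{\tau<\infty\}\le|L|\,C''\sum_{t\ge1}e^{-\theta(K+t)^{1/3}}<1$$

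for large $K$. On $\{\tau=\infty\}$, almost surely $Q_l(t)/t\to\frac32a_l\epsilon>0$. Conditioning on a suitable value of $m(0)$ gives a deterministic initial state. ∎

## Appendix C: Proofs of the Main Results

**Proof of Theorems 1 and 2.** Considering singletons shows that $\lambda_l<\phi_l(1)$ on $\mathcal R^*$ and on $\mathcal R^\sharp$. Proposition 1 with $\pi_k=\pi$ then gives both stability assertions.

We next prove the inclusions. Let $\lambda\in\gamma^*\Lambda$, and suppose that $\phi_l(\nu_l)\le\lambda_l$ on some $L$, with $\nu\in\mathcal C_L$. Then some $\mu\in\mathcal C_L$ satisfies $\phi_l(\nu_l)<\gamma^*\phi_l(\mu_l)$ for all $l\in L$. This contradicts the minimality of $\gamma^*$. So $\gamma^*\Lambda\subseteq\mathcal R^*$. The same argument with thick sets gives $\gamma^\sharp\Lambda\subseteq\mathcal R^\sharp$.

If $\lambda\in\sigma^*\Lambda_{P^{av}/\sigma^*}$, then for some $\mu\in\mathcal C_{\mathcal E}$,

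$$\lambda_l<\sigma^*\mu_l\,g_l\big(P_l^{av}/(\sigma^*\mu_l)\big)=\phi_l(\sigma^*\mu_l)\qquad\forall l.$$

Were $\lambda\notin\mathcal R^*$, we would obtain $L$ and $\nu,\mu'\in\mathcal C_L$ with $\nu_l<\sigma^*\mu_l'$ for all $l\in L$. This contradicts the minimality of $\sigma^*$.

Concavity and monotonicity give $\phi_l(x)\ge\min\{1,x/y\}\phi_l(y)$ for $y>0$. Together with the positivity of $\phi_l$, this shows that for $\gamma<1$,

$$\phi_l(\nu_l)\le\gamma\phi_l(\mu_l)\ \Longrightarrow\ \nu_l\le\gamma\mu_l. \tag{8}$$

Hence $\gamma^*\ge\sigma^*$.

For exactness, let $\gamma^*<\gamma\le1$, and let $L,\mu,\nu$ attain $\gamma^*$. Extend $\mu$ to a point of $\mathcal C_{\mathcal E}$, and mix in a small amount of a strictly positive point of $\mathcal C_{\mathcal E}$. The result $\mu'$ is strictly positive and satisfies $\phi_l(\nu_l)<\gamma\phi_l(\mu_l')$ on $L$. So some $\lambda\in\gamma\Lambda$ satisfies the hypothesis of Proposition 2. The resulting unstable input has mean in $\gamma\Lambda$, since this set is closed downward.

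For $\gamma^\sharp$, the minimizing set is thick. The same construction then gives a nondegenerate input when the tables are generic. ∎

**Proof of Theorem 3.** Suppose no $\eta$ works. Then there are $\lambda^k\in(\gamma^\sharp+1/k)\Lambda$, for all large $k$, such that $\pi_{\lambda^k}$ is not stabilized. Along a subsequence, $\lambda^k\to\lambda$, where $\lambda_l\le\gamma^\sharp\phi_l(\bar\mu_l)$ for some $\bar\mu\in\mathcal C_{\mathcal E}$. Since $\gamma^\sharp<1$, mixing $\bar\mu$ with a small amount of a strictly positive point shows that $\lambda\in\Lambda$.

Proposition 1 gives a thick set $L$ and a point $\nu\in\mathcal C_L$ with all weights $p_m$ positive. For a point $\mu\in\mathcal C_L$ that dominates $\bar\mu|_L$, we have

$$\phi_l(\nu_l)\le\gamma^\sharp\phi_l(\mu_l)\qquad(l\in L).$$

Because all the weights are positive, $\nu'=(1+\delta)\nu-\delta\mu$ lies in $\mathcal C_L$ for small $\delta>0$. By concavity,

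$$\phi_l(\nu_l')\le(1+\delta)\phi_l(\nu_l)-\delta\phi_l(\mu_l)\le\big(\gamma^\sharp-\delta(1-\gamma^\sharp)\big)\phi_l(\mu_l)\qquad(l\in L).$$

This contradicts the minimality of $\gamma^\sharp$. ∎

**Proof of Corollary 1.** If every thick set pools, then (8) gives $\gamma^\sharp=1$, and Theorem 2 applies. Otherwise, take on–off links with $P_l^{av}\ge P_l^{max}$ and with rates whose reciprocals are rationally independent. These tables are generic, and each $\phi_l$ is linear. So $\gamma^\sharp<1$, and Theorem 2 shows that the ratio is below 1. ∎

**Proof of Corollary 2.** Delete the virtual queues in the arguments above. Then $\rho_l=Q_l$, $\phi_l(x)=x$, $(a_l,b_l)=(1,0)$ and $h_l=\beta_l=1$ throughout. The deviations $X_l$ of Appendix B vanish identically.

Thickness and genericity enter the two propositions only through the solvability of (7). With $h_l=1$, system (7) has no nonzero solution exactly when the stated spanning condition holds. Hence Step 5 of Appendix A yields a set that satisfies this condition. For every such set, the input of Appendix B is nondegenerate. The proofs of Theorems 2 and 3 now apply with $\sigma^\sharp$ in place of $\gamma^\sharp$. ∎
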